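# The Gain Sequences Allowed by the Invariant Measure Approach to Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Shwartz obtained the mean ODE for $X_{n+1}=X_n+a_nf(X_n,\xi_n)$ when the state dependent noise is Feller, has a unique invariant measure for each frozen state, and $\sum|a_{n+1}-a_n|<\infty$. We determine all deterministic gains with $0<a_n\to0$, $\sum a_n=\infty$ which are *admissible*, in that this weak convergence result holds for every such system. The iterates lie in a compact Euclidean set, the noise is tight, and $f$ is bounded with a continuous one step conditional mean.

A gain is admissible exactly when it puts negligible weight on sets of Banach density zero and, at almost every instant of interpolated time, its local oscillation cannot be correlated with any ergodic process. If uniqueness is dropped, the corresponding differential inclusion holds for every system exactly when the variation of the gain over a unit of interpolated time tends to zero. With uniqueness there is no test of that kind, since the admissible gains do not form a Borel set. State independent noise allows strictly more gains, and these are also determined. For $0<\gamma\le1\le c$, the gain $(n+1)^{-\gamma}(2+\sin n^c)/16$ is admissible if and only if the fractional part of $c$ exceeds $1-\gamma$.

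## 1. Introduction

Let

$$X_{n+1}=X_n+a_nf(X_n,\xi_n),\tag{1.1}$$

where $\xi_n$ is drawn from a weakly continuous transition function $P_{X_n}(\xi_{n-1},\cdot)$. A *gain* is a deterministic sequence with $0<a_n\to0$ and $\sum a_n=\infty$. By moving a constant into $f$, we take $a_n\le1/4$.

Kushner and Shwartz [1] showed that if each $P_x$ has a unique invariant measure $P^x$, then the weak limits of the shifted and interpolated iterates solve

$$\dot x=\int f(x,\xi)P^x(d\xi).\tag{1.2}$$

Without uniqueness they solve

$$\dot x\in C(x)=\Big\{\int f(x,\xi)\pi(d\xi):\ \pi\text{ an invariant probability for }P_x\Big\}.\tag{1.3}$$

These results ask for no mixing, but they do assume $\sum|a_{n+1}-a_n|<\infty$. Some condition is needed, since a gain alternating between $1/n$ and $2/n$ does not average the noise $(-1)^n$. Later treatments use eventually monotone gains [2], [3], or conditions such as $a_{n+1}/a_n\to1$ [4, Chapter 8]. Set $t_n=\sum_{i<n}a_i$ and $W_n=\{j\ge n:t_j-t_n<1\}$. All of these conditions imply

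$$\sum_{j\in W_n}|a_{j+1}-a_j|\to0.\tag{1.4}$$

We ask exactly which gains the two results of [1] allow. For (1.3), the answer is (1.4). For (1.2), the answer is quite different. Consider

$$a_n=\tfrac1{16}(n+1)^{-\gamma}(2+\sin n^c),\qquad 0<\gamma\le1,\quad c>0,\tag{1.5}$$

with $\gamma=2/3$, under the assumptions of Section 2. If $c=3/2$, then (1.4) fails, but (1.2) holds for every system. If $c=4/3$, then (1.2) holds for all state independent noise, but fails for some state dependent noise. If $c=5/4$ or $9/4$, it fails for some state independent noise.

The closest earlier work is in ergodic theory. Boshernitzan asked which bounded sequences are orthogonal, in the Cesàro sense, to all uniquely ergodic systems. Conze, Downarowicz and Serafin [5] showed that there are nontrivial ones, and Górska, Lemańczyk and de la Rue [6] characterized them. What we call nonresonance is the orthogonality condition of [6], and our Lemma 4 is a form of their Theorem C. Theorem 3, on state independent noise, extends their Proposition D to Markov noise and arbitrary gains.

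Feedback changes the answer, because nonresonance is then needed at almost every instant separately. To prove this, we construct a continuous family of uniquely ergodic transition functions which uses the state to stay in step with the gain. We also treat gains which are not comparable to any slowly varying sequence. Finally, we show that no condition built from the $a_n$ by countably many sums, limits and inequalities can be necessary and sufficient for (1.2).

Section 2 treats state dependent noise. Section 3 treats state independent noise and the absence of a Borel criterion. Examples, including (1.5), are in Section 4. We do not consider the projected or non-Markov algorithms of [1].

## 2. Limit Theorems for Irregular Gains

**Some assumptions.** A *system* is a process (1.1) satisfying (A2.1) to (A2.3).

**A2.1.** The $X_n$ lie in a compact set $H\subset R^r$. The $\xi_n$, $n\ge-1$, form a tight sequence in a complete separable metric space $S$.

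**A2.2.** $P\{\xi_n\in\cdot\mid X_0,\xi_i,\ i<n\}=P_{X_n}(\xi_{n-1},\cdot)$, where $P_x(\xi,\cdot)$ is weakly continuous on $H\times S$.

**A2.3.** $f$ is bounded and measurable, and $F(x,\xi)=\int f(x,\xi')P_x(\xi,d\xi')$ is continuous.

**A2.4.** For each $x\in H$, $P_x$ has exactly one invariant probability $P^x$.

Let $x^n(\cdot)$ be the piecewise linear function equal to $X_j$ at $\tau_j=t_j-t_n$, $j\ge n$. These functions are uniformly bounded and Lipschitz, hence tight. A gain is *admissible* if, for every system satisfying (A2.4), every weak limit of $\{x^n(\cdot)\}$ solves (1.2) w.p.1.

**Remark on the assumptions.** (A2.3) is the one step case of the smoothing condition (A2.7) of [1]. All our counterexamples have compact $S$ and continuous $f$. Thus they meet every hypothesis of the corresponding theorem in [1], except the one on the gain.

**Profiles.** We now split the gain into a slowly varying factor and an oscillating factor. Let $n\to\infty$ along a subsequence. For each $n$, take numbers $b_j>0$, $j\in W_n$, and put $w_j=a_j/b_j$. For all other integers $j$, put $b_j=w_j=0$. The dependence on $n$ is suppressed. Call $\{b_j\}$ a *baseline* if

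$$\sum_{j=-\infty}^{\infty}|b_{j+1}-b_j|\to0,\tag{2.1}$$

$$\sum_{j\in W_n,\ \tau_j\le t}b_j\to t,\qquad 0\le t\le1,\tag{2.2}$$

$$\lim_{M\to\infty}\limsup_n\sum_{j\in W_n}a_jI\{w_j>M\}=0.\tag{2.3}$$

Note that (2.1) gives $\max_j b_j\to0$. Let $T$ be the left shift on two sided sequences. The measures on the left of (2.4) below are tight on $[0,1]\times[0,\infty)^Z$. So, along a further subsequence,

$$\sum_{j\in W_n}b_j\,\delta_{(\tau_j,T^jw)}\to dt\,\nu_t(dw)\quad\text{weakly}.\tag{2.4}$$

We call $\{\nu_t\}$ a *profile* of the gain. For almost all $t$, the law $\nu_t$ is stationary, by (2.1) and summation by parts. Also $\int w_0\,d\nu_t=1$, by (2.3) and $b_jw_j=a_j$.

A *joining* of two stationary laws is a jointly stationary pair of sequences having these laws. A stationary law $\nu$ with finite mean is *nonresonant* if

$$Ew_0y_0=Ew_0\,Ey_0$$

for every joining $(w,y)$ of $\nu$ with the law of a bounded real ergodic sequence. Otherwise $\nu$ is *resonant*. A nonconstant ergodic law is resonant: take $y$ to be a truncation of $w$. On the other hand, Lemma 4 will show that a sinusoid with a continuously distributed random frequency is nonresonant.

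A set $D$ of integers is *thin* if it has Banach density zero, that is, $\sup_k\#(D\cap[k,k+L))/L\to0$ as $L\to\infty$. We will use the condition

$$\sum_{j\in D\cap W_n}a_j\to0\quad\text{for every thin }D.\tag{2.5}$$

**Theorem 1.** *For any gain, the following are equivalent.*

(i) *The gain is admissible.*

(ii) *Condition* (2.5) *holds, and in every profile $\nu_t$ is nonresonant for almost all $t$.*

(iii) *Every subsequence has a further subsequence with a profile in which $\nu_t$ is nonresonant for almost all $t$.*

**Proof. Part 1: (iii) implies (i).** We use the occupation measure method of [1], [7], but record whole stretches of the noise and the gain.

Let $x(\cdot)$ be a weak limit of $\{x^n(\cdot)\}$. Each $x(k+\cdot)$ is also such a limit, so it suffices to work on $[0,1]$. Pass to a subsequence with a profile. Let $J$ be independent of the system, with $P\{J=j\}$ proportional to $b_j$. Put $\xi_j=\xi_{-1}$ for $j<-1$. The vectors

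$$\big(x^n(\cdot),\ \tau_J,\ T^Jw,\ \{\xi_{J+i-1}\}_{i\in Z}\big)$$

are tight. Let $(x(\cdot),\tau,w,\zeta)$ be a weak limit. Then $X_J=x^n(\tau_J)$ converges jointly to $x(\tau)$. The pair $(\tau,w)$ has the law $dt\,\nu_t(dw)$ and is independent of $x(\cdot)$.

Write $\hat E$ for expectation given $(x(\cdot),\tau)$. We claim that, w.p.1, the conditional law has three properties:

(a) $(w,\zeta)$ is stationary, and $w$ has the law $\nu_\tau$.

(b) $\zeta$ is Markov with transition function $P_{x(\tau)}$, even when $w$ is also given.

(c) We have

$$\dot x(\tau)=\hat E\,w_0F(x(\tau),\zeta_0).\tag{2.6}$$

Let $h,g,\Phi$ be bounded and continuous, and let $\phi\in C^1[0,1]$. Write $\Phi_j=\Phi(T^jw,\{\xi_{j+i-1}\}_i)$. Summation by parts and (2.1) give

$$Eh(x^n(\cdot))\sum_jb_j\phi(\tau_j)(\Phi_{j+1}-\Phi_j)\to0,$$

which yields (a).

Next let $\Phi(w,\zeta)$ depend only on $w$ and on $\zeta_i$, $i\le0$. The terms of

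$$\sum_jb_j\phi(\tau_j)\Phi_j\,[g(\xi_j)-P_{X_j}g(\xi_{j-1})]$$

are martingale differences, and $\sum b_j^2\to0$. Hence the sum tends to zero in mean square. Multiplying by $h(x^n(\cdot))$ and taking expectations and limits yields (b). In both arguments, countably many test functions suffice.

The $f(X_j,\xi_j)-F(X_j,\xi_{j-1})$ are also martingale differences. Thus

$$\int_0^1\phi\,\dot x^n\,dt-\sum_jb_jw_j\phi(\tau_j)F(X_j,\xi_{j-1})\to0$$

in mean square. After an integration by parts, the integral is a continuous functional of $x^n(\cdot)$. By (2.3), $w_J$ is uniformly integrable. Therefore

$$Eh(x(\cdot))\phi(\tau)\dot x(\tau)=Eh(x(\cdot))\phi(\tau)w_0F(x(\tau),\zeta_0),$$

which is (c). So far neither uniqueness nor nonresonance has been used.

Under (A2.4), properties (a) and (b) make $\zeta$ conditionally a stationary chain whose marginal is the unique invariant measure $P^{x(\tau)}$. Such a chain is ergodic. If $\nu_\tau$ is nonresonant, the right side of (2.6) is then

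$$\int F(x(\tau),\xi)P^{x(\tau)}(d\xi)=\int f(x(\tau),\xi)P^{x(\tau)}(d\xi).$$

This proves (1.2).

**Part 2: (ii) implies (iii).** We show that, under (2.5), every subsequence has a further subsequence with a baseline.

Let $A_j^k$ be the mean of the gain over the dyadic interval of $2^k$ integers containing $j$. Define

$$|D|_n=\sum_{j\in D\cap W_n}a_j,\qquad G(M,k)=\{j:\ a_j>M\min_{i\le k}A_j^i\}.$$

Pass to a subsequence on which $p(M,k)=\lim_n|G(M,k)|_n$ exists for all positive integers $M,k$. Put $p(M)=\sup_kp(M,k)$ and $p=\inf_Mp(M)$.

Suppose that $p=0$. Let $k(n)\to\infty$ so slowly that

$$2^{k(n)}\sup\{a_j:j\ge n-2^{k(n)}\}\to0,\qquad\limsup_n|G(M,k(n))|_n\le p(M)\quad\text{for all }M.$$

Take $b_j=A_j^{k(n)}$ on $W_n$. Its variation is at most $2^{1-k(n)}(1+o(1))$, which gives (2.1). The two displayed properties give (2.2) and (2.3).

Now suppose that $p>0$. Choose increasing integers $L_m\ge2^{m+4}/p$ and $k_m$, $m\ge1$, with $p(L_m^2,k_m)\ge p(L_m^2)-1/L_m$. Set

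$$G_m=G(L_m^2,k_m),\qquad D_m=\{j:a_j>L_mA_j^{k_m}\}.$$

Each $j\in G_m\setminus D_m$ lies in a dyadic interval, of length at most $2^{k_m}$, whose mean is less than $A_j^{k_m}/L_m$. Summing over the maximal such intervals gives $\limsup_n|G_m\setminus D_m|_n\le1/L_m$.

For $m\le q$, both $G_m$ and $G_q$ lie in $G(L_m^2,k_q)$. Hence $\limsup_n|G_q\setminus G_m|_n\le1/L_m$. It follows that

$$\liminf_n|D_1\cap\dots\cap D_q|_n\ge p-3\sum_m1/L_m>p/2.$$

Choose $n_q\to\infty$ with $|D_1\cap\dots\cap D_q|_{n_q}>p/2$, and put

$$D=\bigcup_q(W_{n_q}\cap D_1\cap\dots\cap D_q).$$

Each $D\setminus D_m$ is finite, and $D_m$ fills at most a fraction $1/L_m$ of each dyadic interval of length $2^{k_m}$. So $D$ is thin, contradicting (2.5).

**Part 3: (i) implies (2.5).** All our counterexamples contain a component

$$z_{n+1}=z_n+a_n(Y_n-z_n),\qquad z_0=0,\quad|Y_n|\le1.\tag{2.7}$$

Its interpolations satisfy

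$$z^n(1)-z^n(0)+\int_0^1z^n\,dt=\sum_{j\in W_n}a_jY_j+o(1).$$

Thus, if all weak limits solve $\dot z=-z$, then

$$\sum_{j\in W_n}a_jEY_j\to0.\tag{2.8}$$

Given $y\in[-1,1]^Z$, its *shift system* is (2.7) with $Y_n=y_n$. Here the noise is $\xi_n=T^ny$, the space $S$ is the closure of the orbit of $y$, and $P_x(\xi,\cdot)=\delta_{T\xi}$.

If $y$ is the indicator of a thin set, the only invariant measure is the unit mass at the zero sequence. So (1.2) is $\dot z=-z$, and (2.8) gives (2.5).

**Part 4: (i) implies the rest of (ii).** Suppose that the resonant times of some profile do not form a null set. We construct a system which satisfies (A2.4) and violates (1.2).

*The noise space.* Call $(\Omega,\lambda)$ a *witness* for $\nu$ if:

- $\Omega=T\Omega$ is a compact subset of $[-1,1]^Z$ carrying exactly one stationary law $\mu$, and $\int y_0\,d\mu=0$;
- $\lambda$ is the law of a joining of $\nu$ and $\mu$, and $\int w_0y_0\,d\lambda>0$.

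A law with a witness is resonant. For the converse we use the Jewett–Krieger theorem [8], [9]: an ergodic automorphism of a standard probability space is isomorphic to a homeomorphism $R$ of a compact metric space with a unique invariant probability.

Represent in this way an ergodic sequence $y$ correlated with $w$. Approximate $y_0$ boundedly and almost everywhere by continuous functions. One of them, $g$, is still correlated with $w_0$. Center $g$, and multiply it by a small constant of the right sign. The image of $\omega\mapsto\{g(R^i\omega)\}_i$, with the induced joining, is a witness, since continuous factors preserve unique ergodicity.

Give the sets $\Omega$ the Hausdorff metric. Unique ergodicity of $\Omega$ is a Borel condition. Indeed, it says that for each $g$ in a countable dense set of continuous functions, the oscillation of $N^{-1}\sum_{i<N}g\circ T^i$ on $\Omega$ tends to zero. Hence the triples $(t,\Omega,\lambda)$ for which $(\Omega,\lambda)$ is a witness for $\nu_t$ form a Borel set.

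By the Jankov–von Neumann selection theorem [10, Theorem 18.1], the resonant times form a Lebesgue measurable set, on which witnesses can be selected measurably. Lusin's theorem then gives a compact $K\subset[0,1]$ on which the selection $(\Omega_t,\lambda_t)$ is continuous and

$$\int_K\int w_0y_0\,d\lambda_t\,dt=4\alpha>0.$$

By (2.3), choose $M$ with $\limsup_n\sum b_j(w_j-M)^+\le\alpha$. Write $v_j=\min(w_j,M)$. Then

$$\int_K\int v_0y_0\,d\lambda_t\,dt\ge3\alpha.\tag{2.9}$$

The noise space is the compact set $S=\{(s,y):s\in K,\ y\in\Omega_s\}$. Let $\mu_s$ be the stationary law on $\Omega_s$, and put $\rho_t=\delta_t\times\mu_t$ for $t\in K$. Extend $\rho_t$ linearly across the gaps of $K$, and as a constant beyond each end of $K$. It is weakly continuous on $[0,1]$.

*The state.* Let $x=(\theta,u,z)$, with $\theta$ complex, range over

$$H=\{1\le|\theta|\le2\}\times[0,1]\times[-1,1].$$

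Take $|\theta_0|=u_0=1$, $z_0=0$, any fixed $\xi_{-1}$, and

$$f(x,(s,y))=\big((1+\sqrt{-1})\,\theta/|\theta|-\theta,\ -u,\ y_0-z\big).$$

The sequences $\theta_n$ and $u_n$ are deterministic, and $u_n$ decreases strictly to zero. A direct computation gives

$$0\le|\theta_{n+1}|-1\le(1-a_n)(|\theta_n|-1)+a_n^2/2.$$

So the iterates stay in $H$, $|\theta_n|\to1$, and the argument of $\theta_n$ advances by $a_n(1+o(1))$ at each step.

Pass to a subsequence and rotate $\theta_0$, so that $\theta_n\to1$ along it. Put $\ell(\theta)=\min(|\arg\theta|,1)$, using the principal argument. This function is continuous, and

$$\max_{j\in W_n}|\ell(\theta_j)-\tau_j|\to0.\tag{2.10}$$

Thus $\theta$ tells the noise the interpolated time, while $u$ identifies the iteration number.

*The transition function.* Numbers $\varepsilon_j\in[0,1)$ with $\varepsilon_j\to0$, and points $(s^j,y^j)\in S$, will be chosen below. Define measures $\Sigma_{u_j}=\varepsilon_j\delta_{(s^j,y^j)}$ and $\Sigma_0=0$, and interpolate linearly between consecutive $u_j$. With $t=\ell(\theta)$, set

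$$P_x((s,y),\cdot)=\Sigma_u+(1-\Sigma_u(S))\big[\,|t-s|\,\rho_t+(1-|t-s|)\,\delta_{(s,Ty)}\big].\tag{2.11}$$

This is weakly continuous, since $\varepsilon_j\to0$.

If $\Sigma_u\ne0$ or $t\notin K$, all the measures $P_x(\xi,\cdot)$ dominate one nonzero measure. Doeblin's condition then gives a unique invariant measure. If $\Sigma_u=0$ and $t\in K$, the set $\{s=t\}$ is absorbing, and it is entered with positive probability from every other point. So an invariant measure is carried by this set, and must be $\rho_t$. Hence (A2.4) holds.

When $u=0$, (2.11) preserves the compact convex set of mixtures of the measures $\delta_s\times\mu_s$. Thus $P^x$ is such a mixture, and $\int y_0\,dP^x=0$. Every weak limit of $x^n(\cdot)$ has $u\equiv0$. So (1.2) would give $\dot z=-z$, and hence (2.8), where $Y_k$ is the coordinate $y_0$ of $\xi_k$.

*The choice of $\Sigma_u$.* Fix $0<\varepsilon<1$. For $v\in[0,M]^Z$, define

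$$\Psi(t,v)=\max_{(s,y)\in S}\ \varepsilon\sum_{i\ge0}(1-\varepsilon)^i(1-|t-s|)^iv_iy_i .$$

This function is bounded and continuous. It is nonnegative, as one sees by averaging $y$ over $\mu_s$. For $t\in K$, take $s=t$ and integrate with respect to $\lambda_t$. This gives $\int\Psi(t,v)\,d\nu_t\ge\int v_0y_0\,d\lambda_t$. By (2.4) and (2.9),

$$\lim_n\sum_jb_j\Psi(\tau_j,T^jv)\ge3\alpha.\tag{2.12}$$

Suppose that for $j\in W_n$ we take $\varepsilon_j=\varepsilon$, and let $(s^j,y^j)$ attain $\Psi(\tau_j,T^jv)$. For $k\in W_n$, decompose $EY_k$ according to the last time in $[n,k]$ at which the noise was drawn from $\Sigma$ or from $\rho$. A draw from $\rho$ contributes zero, because the chance of no further draw depends only on $s$, and every $y_i$ has mean zero given $s$. Therefore

$$\Big|EY_k-\sum_{j=n}^k\varepsilon(1-\varepsilon)^{k-j}y^j_{k-j}\prod_{l=j+1}^k\big(1-|\ell(\theta_l)-s^j|\big)\Big|\le(1-\varepsilon)^{k-n}.$$

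Multiply by $b_kv_k$, sum over $k\in W_n$, and put $i=k-j$. The right side contributes at most $M\max_k b_k/\varepsilon$. Replacing $b_{j+i}$ by $b_j$ costs at most $M\varepsilon^{-1}\sum|b_{j+1}-b_j|$. By (2.10), the product differs from $(1-|\tau_j-s^j|)^i$ by at most $i^2\,o(1)$, uniformly in $i$ and $j$. Hence

$$\sum_kb_kv_kEY_k=\sum_jb_j\Psi(\tau_j,T^jv)+o(1).$$

By (2.12) and the choice of $M$, for all large $n$ in the subsequence,

$$\sum_{k\in W_n}a_kEY_k\ge\alpha,\tag{2.13}$$

whatever choices are made outside $W_n$.

Do this for $\varepsilon=1/2,1/3,\dots$ on disjoint sets $W_n$, each so late that (2.13) holds. Put $\varepsilon_j=0$ elsewhere. Then $\varepsilon_j\to0$ and (2.8) fails. So the gain is not admissible. Q.E.D.

**Extension.** Suppose that a system satisfies (A2.4), and that

$$\int\Big|P_x^kg-\int g\,dP^x\Big|\,dP^x\to0\quad\text{as }k\to\infty$$

for each $x$ and each bounded continuous $g$. Irreducible aperiodic finite chains are examples. Then (2.5) alone gives (1.2) for this system. Indeed, Part 2 supplies profiles, and (a) and (b) give

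$$\hat Ew_0g(\zeta_0)=\hat Ew_0P_{x(\tau)}^kg(\zeta_{-k})\to\int g\,dP^{x(\tau)}.$$

Now use (2.6).

**Non unique invariant measures.** The sufficiency in the next theorem is essentially that of [1, Theorem 2].

**Theorem 2.** *A gain satisfies* (1.4) *if and only if, for every system, every weak limit of $\{x^n(\cdot)\}$ satisfies* (1.3) *for almost all $\omega,t$.*

**Proof.** Under (1.4), $b_j=a_j$ is a baseline, and $w_0=1$ in the limit. Properties (a) to (c) above then give (1.3).

Conversely, put $e_j=\operatorname{sign}(a_j-a_{j-1})$ for $j\ge1$, and $e_j=0$ otherwise. Take the shift system of $y_j=(e_j-e_{j+1})/2$. Sums of consecutive $y_j$ are bounded by one. So $y_0$ has mean zero under every invariant measure, and $C(z)=\{-z\}$. Summation by parts gives

$$\sum_{j\in W_n}a_jy_j=\tfrac12\sum_{j\in W_n}|a_{j+1}-a_j|+o(1).$$

Thus (2.8) implies (1.4). Q.E.D.

In this counterexample $C(z)$ is a single point. The extra gains in Theorem 1 therefore depend on uniqueness of the invariant measure. Uniqueness of the mean field would not be enough.

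## 3. State Independent Noise and the Absence of a Borel Criterion

Call a gain *admissible without feedback* if (1.2) holds for all systems satisfying (A2.4) in which $P_x$ does not depend on $x$. Every admissible gain has this property. For a profile, write $\bar\nu=\int_0^1\nu_t\,dt$.

**Theorem 3.** *Theorem 1 remains true if "admissible" is replaced by "admissible without feedback", and "$\nu_t$ is nonresonant for almost all $t$" is replaced by "$\bar\nu$ is nonresonant".*

**Proof.** Parts 2 and 3 of the proof of Theorem 1 are unchanged.

In Part 1, the conditional law of $\zeta$ is now a fixed ergodic law, with marginal $\pi$, say. For bounded measurable $g$, let $B$ be the event $\{\hat Ew_0g(\zeta_0)>\int g\,d\pi\}$. Off $B$, replace $\zeta$ by an independent copy. This joins $\bar\nu$ with the ergodic sequence $\{g(\zeta_i)\}$, and the covariance is positive unless $P(B)=0$.

Apply this to $\pm g$, for $g$ in a countable determining class. If $\bar\nu$ is nonresonant, we get $\hat Ew_0I\{\zeta_0\in\cdot\}=\pi$ w.p.1. Then (2.6) is (1.2).

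In place of Part 4, let $(\Omega,\lambda)$ be a witness for $\bar\nu$, with $\int w_0y_0\,d\lambda=4\alpha$. Define $M$ and $v$ as before. We concatenate pieces of orbits, as in [6, Section 2]. For fixed $L$, put

$$\Psi(v)=\max_{y\in\Omega}\sum_{0\le i<L}v_iy_i.$$

Then $\lim_n\sum_j b_j\Psi(T^jv)\ge3L\alpha$. So for each $n$, some residue class of $j$ modulo $L$ contributes at least $3\alpha-o(1)$. For each $j\in W_n$ in this class, write a maximizing word on $[j,j+L)$. By (2.1) and the choice of $M$, any $y\in[-1,1]^Z$ containing these words has $\sum_{W_n}a_jy_j\ge\alpha$, if $n$ is large.

Do this for $L=1,2,\dots$ on sets $W_n$ whose separations tend to infinity. Fill all remaining places from one fixed element of $\Omega$. The places where two pieces meet form a thin set. Hence every limit of empirical laws of $y$ over long intervals is carried by $\Omega$.

Every ergodic law on the orbit closure of $y$ is such a limit. So the shift system of $y$ satisfies (A2.4) and has the ODE $\dot z=-z$. But it violates (2.8). Q.E.D.

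The next result is a form of [6, Theorem C]. It tests nonresonance using only the law itself. We include the short proof.

**Lemma 4.** *Let $\nu$ be stationary with $\int w_0^2\,d\nu<\infty$, and let $\nu=\int\eta\,\Pi(d\eta)$ be its ergodic decomposition. Then $\nu$ is nonresonant if and only if, for $\Pi\times\Pi$ almost all $(\eta,\eta')$, the variables $w_0,w_0'$ are uncorrelated in every joining $(w,w')$ of $\eta$ and $\eta'$.*

**Proof.** Assume the condition, and let $(w,y)$ join $\nu$ with an ergodic law. The ergodic component $\eta$ of $w$ is a shift invariant function of $w$. Its conditional law given $y$ is a shift invariant function of $y$, hence constant. So $\eta$ is independent of $y$.

Let $w'$ be a conditionally independent copy of $w$ given $y$, with component $\eta'$. Then $(\eta,\eta')$ has the law $\Pi\times\Pi$. Given this pair, $(w,w')$ is a joining of $\eta$ and $\eta'$. Writing $\bar\eta$ for the mean of $\eta$, we get

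$$0=E(w_0-\bar\eta)(w_0'-\bar\eta')=E\big(E[w_0-\bar\eta\mid y]\big)^2.$$

Thus $E[w_0\mid y]=Ew_0$, and $\nu$ is nonresonant.

Suppose that the condition fails. By Fubini's theorem, there are a square integrable $\eta'$ and a sign such that a set of $\eta$ of positive measure can be joined with $\eta'$ with a covariance of that sign. Select these joinings measurably, use independent joinings for the other $\eta$, and integrate over $\Pi$. This joins $\nu$ with the ergodic law $\eta'$. The covariance is nonzero, and stays so when $w'$ is truncated at a high level. Q.E.D.

Condition (1.4) defines a Borel set of sequences in the product topology. So does any condition built from the $a_n$ by countably many sums, limits, inequalities and quantifiers over integers. We now show that no such condition can replace the criteria of Theorems 1 and 3.

**Theorem 5.** *No Borel set of sequences contains all admissible gains and only gains admissible without feedback. In particular, neither class is Borel. This remains true within the gains $a_n=c_n/(n+8)$, $c_n\in\{1,2\}$.*

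**Proof.** Let $\mathcal M$ be the compact metric space of stationary laws on $\{1,2\}^Z$. The laws carried by single periodic orbits are dense, and the ergodic laws form a dense $G_\delta$ [11]. Removing the two constant laws leaves an intersection $\bigcap_{k\ge1}O_k$ of dense open sets, all of whose members are resonant.

The nonresonant laws are also dense. Given a word of length $p$, let $g$ be the step function on $R/Z$ equal to its $k$th letter on $[(k-1)/p,k/p)$. Put $w_i=g(\omega+i\beta)$, where $\omega$ and $\beta$ are independent and uniform on $R/Z$ and $[1/p,1/p+\varepsilon]$ respectively. As $\varepsilon\to0$, the law of $w$ tends to the periodic law of the word.

Given an irrational $\beta$, the sequence $w$ is ergodic. If $1,\beta,\beta'$ are rationally independent, then $(\omega+i\beta,\omega'+i\beta')$ is equidistributed for all $\omega,\omega'$. The time average of $w_iw_i'$ is then the product of the means, so the covariance vanishes in every joining. By Lemma 4, the law of $w$ is nonresonant.

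We now use a scheme of Hurewicz type [10]. For each finite sequence $\sigma$ of positive integers, choose inductively an open set $B_\sigma$ and a nonresonant $\nu^\sigma\in B_\sigma$. Start with $B_\emptyset=\mathcal M$. For the extension $\sigma i$ of $\sigma$, require

$$\overline{B_{\sigma i}}\subset B_\sigma\cap O_{|\sigma|+1}\cap\{\nu:\operatorname{dist}(\nu,\nu^\sigma)<1/i\}.$$

Let $\mathcal T$ be a *tree*, that is, a set of such sequences closed under taking initial segments. If $\mathcal T$ has an infinite branch, every limit point of the $\nu^\sigma$ along it lies in $\bigcap O_k$, and so is resonant.

If $\mathcal T$ has no infinite branch, then $\{\nu^\sigma:\sigma\in\mathcal T\}$ is closed. To see this, take any sequence in $\mathcal T$. It has either a constant subsequence, or a subsequence whose terms extend $\sigma i_m$, with $\sigma$ fixed and $i_m\to\infty$. Otherwise, repeatedly passing to a node extended by infinitely many terms would produce an infinite branch. In both cases, the corresponding laws converge to some $\nu^\sigma$ with $\sigma\in\mathcal T$.

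Enumerate all the finite sequences as $\sigma_1,\sigma_2,\dots$. Choose a word $U_m$, of length $p_m$, whose periodic law is within $1/m$ of $\nu^{\sigma_m}$. Choose integers $N_m\ge mp_m$ with $N_{m+1}\ge(m+1)N_m$. Given $\mathcal T$, let $c_n$ repeat $U_m$ on $[N_m,N_{m+1})$ whenever $\sigma_m\in\mathcal T$, and let $c_n=1$ elsewhere. The gain $a_n=c_n/(n+8)$ depends continuously on $\mathcal T$.

Every $j\in W_n$ satisfies $j+8<e(n+8)$. So for large $n$, $W_n$ meets at most two of the intervals $[N_m,N_{m+1})$, and the periods in use are $o(n)$. Let $\bar c_j$ be the mean of the word in use at $j$. Then $b_j=\bar c_j/(j+8)$ is a baseline. In any resulting profile, $\nu_t$ takes at most two values. Up to rescaling to mean one, each is constant or lies in the closure of $\{\nu^\sigma:\sigma\in\mathcal T\}$.

If $\mathcal T$ has no infinite branch, the gain is therefore admissible, by Theorem 1(iii). If it has an infinite branch, take $n=N_m$ with $\sigma_m$ running along the branch. A subsequence gives a profile which is resonant and independent of $t$. By Theorem 3, the gain is not admissible without feedback.

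A Borel set as in the theorem would thus make the trees without infinite branches a Borel set. But that set is complete coanalytic, and hence not Borel [10, Section 27.A]. Q.E.D.

## 4. Examples

### 4a. A gain with a sweeping frequency

The gains (1.5) separate the classes in Theorems 1 to 3. For ordinary Cesàro averages, the stationary limits of sequences such as $n^c$ modulo one were found by Frantzikinakis [12]. Here we must also compare the speed of the sweep with the time scale of the algorithm.

**Theorem 6.** *Let $a_n$ be given by* (1.5), *and let $\kappa$ be the fractional part of $c$. If $c<1$, then* (1.4) *holds, and the gain is admissible. If $c\ge1$, then* (1.4) *fails, and:*

(i) *the gain is admissible if and only if $\kappa>1-\gamma$;*

(ii) *it is admissible without feedback if and only if $\kappa\ge1-\gamma$ and $\kappa>0$.*

**Proof.** If $c<1$, then $|a_{j+1}-a_j|=o(a_j)$, and Theorem 2 applies.

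Let $c\ge1$ and $d=c-\kappa$. With $\Delta$ the forward difference, put

$$b_j=\tfrac18(j+1)^{-\gamma},\qquad\varphi(j)=j^c/2\pi,\qquad\beta_j=\Delta^d\varphi(j).$$

Then $a_j/b_j=1+\frac12\sin2\pi\varphi(j)$. Since $\Delta^{d+1}\varphi(j)\to0$, for each fixed $i$ we have

$$\varphi(j+i)=\sum_{k=0}^d\binom ik\Delta^k\varphi(j)+o(1).\tag{4.1}$$

For the moment, measure time by $\tau_j'=\sum_{n\le i<j}b_i$. The range $\tau_j'\le2$ contains $W_n$. On it $j/n$ is bounded, and tends to one if $\gamma<1$. Put the weight $b_j$ on the point

$$\big(\tau_j',\ \beta_j,\ \varphi(j),\dots,\Delta^{d-1}\varphi(j)\big),$$

with all coordinates but the first taken modulo one. Pass to a weak limit, with coordinates $(t,\beta,\omega_0,\dots,\omega_{d-1})$.

If $\kappa>0$, then $\beta_j\to\infty$, $\Delta\beta_j\to0$, and $\Delta\beta_j/b_j\sim Cj^{\kappa-1+\gamma}$ for some $C>0$. There are three cases.

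*Case 1: $\kappa>1-\gamma$.* One turn of $\beta_j$ takes $o(j)$ steps and $o(1)$ time. During it, $\Delta\beta_j/b_j$ is constant up to a factor $1+o(1)$. So $\beta$ is uniform given $t$.

*Case 2: $\kappa=1-\gamma>0$.* Then $\beta=\beta^0+Ct$, where $\beta^0$ is the limit of $\beta_n$ modulo one.

*Case 3: $\kappa<1-\gamma$ or $\kappa=0$.* Then $\beta=\beta^0$. If $\kappa=0$, we have $\beta^0=d!/2\pi$, which is irrational. Otherwise we choose the subsequence so that $\beta^0$ is irrational.

In each case $\beta$ is almost surely irrational. Given $(t,\beta)$, the law of $\omega$ is invariant under

$$\omega\mapsto(\omega_0+\omega_1,\dots,\omega_{d-2}+\omega_{d-1},\ \omega_{d-1}+\beta).$$

For irrational $\beta$, Haar measure is the only invariant probability of this map [13]. By (4.1), the conditional law of $w$ is therefore an ergodic law $\eta_\beta$, with mean one and variance $1/8$. Since the mean is one, $\tau_j-\tau_j'\to0$ uniformly. So $\{b_j\}$, restricted to $W_n$, is a baseline, and $\nu_t$ is the mixture of the $\eta_\beta$ over the law of $\beta$ given $t$.

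Every path of $\eta_\beta$ has the form $w_i=1+\frac12\sin2\pi q(i)$, where $q$ is a polynomial of degree $d$ with leading coefficient $\beta/d!$. If $\beta\pm\beta'$ are irrational, Weyl's equidistribution theorem shows that $(w_i-1)(w_i'-1)$ has time average zero for all paths of $\eta_\beta$ and $\eta_{\beta'}$. By Lemma 4, a mixture of the $\eta_\beta$ over a nonatomic law of $\beta$ is nonresonant. A single $\eta_\beta$ is resonant.

Thus in Case 1, $\nu_t$ is nonresonant. In Case 2, $\nu_t$ is resonant for almost all $t$, but $\bar\nu$ is nonresonant. In Case 3, $\bar\nu$ is resonant. Theorems 1 and 3 now give (i) and (ii).

Finally, along the subsequences used, the sum in (1.4) tends to $\int|w_1-w_0|\,d\bar\nu$. This is positive, since each $\eta_\beta$ is ergodic and nonconstant. Q.E.D.

### 4b. A randomized gain

Let $a_n=c_n/(n+8)$, where $\{c_n\}$ is a realization of a nonconstant stationary ergodic sequence in $\{1,2\}$, such as coin tossing. By the ergodic theorem, w.p.1 the empirical laws over $[sn,s'n]$ converge to the law of the sequence for all $0<s<s'$. Hence $b_j=Ec_0/(j+8)$ is a baseline, and $\nu_t$ is the law of $\{c_i/Ec_0\}$, which is resonant.

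So almost every realization is inadmissible, even without feedback. The offending noise is chosen after the gain has been drawn. On the other hand, a thin set has only $o(n)$ points in $W_n$, so (2.5) holds. The same gain therefore gives (1.2) for all the systems in the extension following Theorem 1.

## REFERENCES

[1] H. J. Kushner, A. Shwartz, "An invariant measure approach to the convergence of stochastic approximations with state dependent noise", LCDS Report 82-15, Brown University, 1982; SIAM J. on Control and Optimization, 22, 1984, pp. 13–27. (Numbering refers to the report.)

[2] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, Berlin, 1990.

[3] V. S. Borkar, "Stochastic approximation with 'controlled Markov' noise", Systems and Control Letters, 55, 2006, pp. 139–145.

[4] H. J. Kushner, G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, New York, 2003.

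[5] J.-P. Conze, T. Downarowicz, J. Serafin, "Correlation of sequences and of measures, generic points for joinings and ergodicity of certain cocycles", Trans. Amer. Math. Soc., 369, 2017, pp. 3421–3441.

[6] M. Górska, M. Lemańczyk, T. de la Rue, "On orthogonality to uniquely ergodic systems", arXiv:2404.07907.

[7] T. G. Kurtz, "Averaging for martingale problems and stochastic approximation", in *Applied Stochastic Analysis*, Lecture Notes in Control and Information Sciences 177, Springer, 1992, pp. 186–209.

[8] R. I. Jewett, "The prevalence of uniquely ergodic systems", J. Math. Mech., 19, 1970, pp. 717–729.

[9] W. Krieger, "On unique ergodicity", Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. II, 1972, pp. 327–346.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[11] K. R. Parthasarathy, "On the category of ergodic measures", Illinois J. Math., 5, 1961, pp. 648–656.

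[12] N. Frantzikinakis, "Furstenberg systems of Hardy field sequences and applications", J. d'Analyse Mathématique, 147, 2022, pp. 333–372.

[13] H. Furstenberg, "Strict ergodicity and transformation of the torus", Amer. J. Math., 83, 1961, pp. 573–601.
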